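\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Tradeoff between Time, Samples and Error\\ in Robust Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression with covariates $\N(0,\Sigma)$ on $\R^d$, where $\Sigma$ is unknown and an adversary corrupts an $\eps$-fraction of the $n$ samples. Diakonikolas, Kong and Stewart achieved error $\tilde O(\eps)$ in polynomial time from $\tilde O(d^2/\eps^2)$ samples, and gave evidence that the quadratic dependence on $d$ is needed. We determine the whole tradeoff between running time, sample size, corruption rate, condition number and error. Our algorithms and low-degree lower bounds match up to logarithmic factors.
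\begin{itemize}
\item We give an algorithm with running time $n^{O(\ell)}$, for $\ell$ ranging from $2$ to nearly $d$. Once $n\ge\tilde\Omega(d+\eps^2d^2/\ell)$, its error is
\[
\tilde O\Big(\sqrt{d/n}+\eps+\eps^{3/4}\big(d^2/(n\ell)\big)^{1/8}\Big)
\]
for every $\Sigma$. For example, a constant fraction of outliers can be tolerated with $d^{2-b}$ samples in time $\exp(\tilde O(d^b))$, for any $0<b<1$.
\item We prove a matching lower bound for polynomial tests of degree $\ell$. When $n\ll\eps^2d^2/\ell$, the condition number $\kappa$ takes over: the last term becomes $\sqrt{\eps(\kappa-1)}$ if $\eps\kappa\ll1$, and every finite error is hard if $\eps\kappa\ge4$. In the low-degree model, this answers a question of Adil, B{\l}asiok, Chen and Sridharan.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Background and Problem Definition}

Since the work of \cite{DKK16,LRV16}, many high-dimensional estimation problems are known to have polynomial-time algorithms that tolerate adversarial outliers. These algorithms often use more samples than the statistical problem requires. Linear regression is a basic example. With Gaussian covariates, error $O(\sqrt{d/n}+\eps)$ is optimal and is attainable in exponential time \cite{Gao20}. Diakonikolas, Kong and Stewart \cite{DKS19} nearly matched this rate in polynomial time when the covariance is known. For unknown covariance they used $\tilde O(d^2/\eps^2)$ samples, and they proved a Statistical Query (SQ) lower bound indicating that error $o(\sqrt\eps)$ requires about $d^2$ samples when $\eps$ is constant.

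Their results show that computation, data and robustness trade off against one another, but leave the form of the tradeoff open. Given $n$ samples and a time budget, what error can be achieved? This paper addresses that question over the whole range of parameters.

A clean sample is a pair $(X,y)$ with $X\sim\N(0,\Sigma)$ and $y=\ip{\beta}{X}+\sigma\eta$, where $\eta\sim\N(0,1)$ is independent of $X$. The parameters $\Sigma\succ0$, $\beta\in\R^d$ and $\sigma>0$ are unknown.

\begin{definition}
An \emph{$\eps$-corrupted sample} of size $n$ is obtained from $n$ independent clean samples by letting an adversary, who sees all of them, overwrite at most $\eps n$. In the weaker \emph{Huber model}, the observations are independent draws from a mixture that gives weight at least $1-\eps$ to the clean distribution.
\end{definition}

We measure the normalized prediction error
\[
\err(\widehat\beta)=\|\Sigma^{1/2}(\widehat\beta-\beta)\|_2/\sigma .
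\]
Prior knowledge of the covariance is expressed by the promise $\kappa^{-1}I\preceq\Sigma\preceq I$. Thus $\kappa=1$ is the case of known covariance, and we write $\kappa=\infty$ when nothing is promised. Our algorithms handle $\eps$-corrupted samples, and our lower bounds hold in the Huber model.

\subsection{Our Results and Techniques}

Fix a budget $\ell$, meaning time $n^{O(\ell)}$ for algorithms and degree $\ell$ for lower bounds. Up to logarithmic factors, the optimal error for $n\gg d$ is
\begin{equation}\label{eq:diagram}
\sqrt{\frac dn}+\eps+
\begin{cases}
\min\Big\{\sqrt{\eps(\kappa-1)},\ \eps^{3/4}\Big(\dfrac{d^2}{n\ell}\Big)^{1/8}\Big\}&\text{if } n\gg\eps^2d^2/\ell,\\[2mm]
\sqrt{\eps(\kappa-1)}&\text{if } n\ll\eps^2d^2/\ell\text{ and }\eps\kappa\ll1,\\[1mm]
\infty&\text{if } n\ll\eps^2d^2/\ell\text{ and }\eps\kappa\ge4 .
\end{cases}
\end{equation}
The first two terms are the statistical rate, and the third is the cost of limited computation. Throughout, $c$ and $C$ denote small and large positive absolute constants.

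\subsubsection{Robust Learning Algorithms}

The bound involving $\kappa$ follows from known ingredients. We include it because it completes \eqref{eq:diagram} and introduces the framework.

\begin{theorem}[Basic Algorithm]\label{thm:basic}
Suppose $\kappa^{-1}I\preceq\Sigma\preceq I$, $\eps\kappa\le c$ and $d/n\le c$. Given an $\eps$-corrupted sample of size $n$, a polynomial-time algorithm returns $\widehat\beta$ such that, with probability at least $0.9$,
\[
\err(\widehat\beta)=O\big(\sqrt{d/n}+\eps\sqrt{\log(1/\eps)}+\sqrt{\eps(\kappa-1)}\big).
\]
\end{theorem}

Our main algorithm needs no promise on $\Sigma$.

\begin{theorem}[Main Algorithm]\label{thm:main}
Let $n\ge d\log^4n$, let $\ell$ be an integer with $2\le\ell\le cd/\log n$, and put
\[
\Lambda=\frac{d^2\log^5n}{n\ell}.
\]
Suppose $\eps\le c$ and $\eps^2\Lambda\le c$. Given an $\eps$-corrupted sample of size $n$, an algorithm with running time $n^{O(\ell)}$ returns $\widehat\beta$ such that, with probability at least $0.9$,
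\[
\err(\widehat\beta)=O\big(\sqrt{d/n}+\eps\sqrt{\log(1/\eps)}+\eps^{3/4}\Lambda^{1/8}\big).
\]
\end{theorem}

In other words, a target error $\alpha$ between $C\eps\sqrt{\log(1/\eps)}$ and $c\sqrt\eps$ costs
\begin{equation}\label{eq:samples}
n=\tilde O\Big(\frac d{\alpha^2}+\frac{\eps^6d^2}{\alpha^8\,\ell}\Big)
\end{equation}
samples. The choice $\ell=2$ gives polynomial time.

\paragraph{Intuition behind the Algorithm.}
Suppose we can reweight the data so that the corrupted covariates contribute at most $t\Sigma$ to the second moment. Least absolute deviations then incurs bias $O(\sqrt{\eps t})$. Outliers that contribute $t$ to the second moment in some direction contribute at least $t^2/\eps$ to the fourth. Time $n^{O(\ell)}$ should suffice to detect a fourth-moment excess of about $\sqrt\Lambda$. This suggests $t=(\eps^2\Lambda)^{1/4}$, which explains the exponent $1/8$.

The fourth moment cannot be used directly, because a single clean point already contributes $d^2/n$ in its own direction. We use two certificates that avoid this problem.

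When $n\gtrsim d^2/\ell$, we replace $z^4$ by a polynomial that is quartic for $z^2\le d/\ell$ and grows only quadratically after that. It has a matrix representation on $\ell$-fold tensors with dimension-free exponential moments, so one matrix inequality controls its empirical process.

When $n\lesssim d^2/\ell$, we bound the second moment of every subset of $\eps n$ clean points. One application of Cauchy--Schwarz reduces this to the norm of a Kikuchi-type matrix $K$, which is quadratic in the data. Applying matrix concentration twice would lose the entire gain in $\ell$. We apply it once, and observe that both variance terms can be written using $K$ itself. This yields an inequality that can be solved for $\E\|K\|$.

\subsubsection{Low-Degree Lower Bounds}

We prove lower bounds against low-degree polynomial tests \cite{Hop18,KWB19}. In this model, degree $\ell$ is the usual proxy for time $\exp(\tilde\Theta(\ell))$.

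\begin{theorem}[Lower Bound, informal statement]\label{thm:informal}
An estimator whose error is smaller than \eqref{eq:diagram} by a large constant factor solves a testing problem on which all polynomials of degree $\ell$ have small advantage.
\end{theorem}

Section~\ref{sec:lower} has the formal statement. It shows that \eqref{eq:samples} is tight in this model. In particular, the sample size $\tilde O(d^2/\eps^2)$ of \cite{DKS19} is optimal in both $d$ and $\eps$ at polylogarithmic degree.

One family of instances gives all three cases of \eqref{eq:diagram}. As in \cite{DKS19}, we hide a direction in which $X$, conditioned on $y$, matches three Gaussian moments. We match them with a three-point quadrature rule and then add Gaussian noise. The amount of noise moves the instance through the three cases.

The lower bound is unconditional within its model. Its extension to all algorithms is a conjecture that we do not prove. Low-degree predictions fail for some problems, notably nearly noiseless ones \cite{ZSWB22,JV26}. As evidence about general algorithms, the last case of \eqref{eq:diagram} should therefore be read for polynomially bounded errors.

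\subsection{Comparison to Prior Work}

For known covariance, see \cite{DKS19,DKPP23}. For unknown covariance, sum-of-squares algorithms \cite{KKM18,BP21} cover many distributions but use at least $d^2$ samples. Algorithms with nearly linear sample size \cite{CAT20,JLST21,ABCS26} need $\eps\kappa$ or $\eps\kappa^2$ to be small. Among them, \cite{ABCS26} attains error $O(\sqrt{\eps\kappa})$ from $\tilde O(d/\eps^4)$ samples. These algorithms are faster than ours, and we make no attempt to optimize polynomial factors in the running time.

The closest algorithmic work is by Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT25}. They certify sparse singular values of random matrices, and use this to estimate a covariance robustly from $\tilde O(\eps^2d^{2+2b}+d^{1+b})$ samples, in polynomial time for each fixed $b>0$. They also prove a low-degree bound of $\tilde\Omega(\eps^2d^2)$ for that task. The threshold $\eps^2d^2$, and the quantity that we certify in Proposition~\ref{prop:few}, are due to them. Our certificate removes the factor $d^{2b}$ at a fixed degree and improves by a factor $\ell$ in time $n^{O(\ell)}$. Our second certificate continues the curve down to error $\tilde O(\eps)$.

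The SQ bounds of \cite{DKS19,ABCS26}, which build on \cite{DKS17}, lose a factor $e^{O(1/\eps)}$ and so give nothing for polynomially small $\eps$. For large $\eps\kappa$, \cite{ABCS26} also prove a bound of $\tilde\Omega(\min\{d\eps^2\kappa^2,\eps^2d^2\})$ samples at polylogarithmic degree. They ask whether an efficient algorithm matches it when $\kappa\le\sqrt d$. We show that $\tilde\Omega(\eps^2d^2)$ samples are needed in the same model already at $\kappa=4/\eps$.

Several of our tools are borrowed. The filter is from \cite{DKK16}, in a weighted form as in \cite{DHL19}. Filtering the covariates before minimizing a Lipschitz loss is due to \cite{PJL25}. The Cauchy--Schwarz step for third-order tensors appears in \cite{HSS15,GM15}. Tradeoffs between time and signal for random tensors were developed in \cite{RRS17,WEM19}, and the use of creation and annihilation operators for them in \cite{Has20}.

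\subsection{Structure of this Paper}

Section~\ref{sec:alg} presents the algorithms and proves their guarantees from two propositions about clean data. Section~\ref{sec:lower} presents the lower bound. The appendices contain the remaining proofs.

\section{Robust Algorithm for Linear Regression}\label{sec:alg}

\subsection{Notation}

We assume that $\eps n$ is a positive integer and write $L=\log n$. The input is $(X_i,y_i)_{i\le n}$. The covariates before corruption are $X_i^0=\Sigma^{1/2}g_i$, where $g_i\sim\N(0,I)$. Let $E$ be the set of corrupted indices and $G$ its complement. For weights $\omega\in[0,1]^n$, put
\[
\Sigma_G=\frac1n\sum_{i\in G}\omega_iX_iX_i^T,\qquad
\Sigma_E=\frac1n\sum_{i\in E}\omega_iX_iX_i^T,\qquad
\widehat\Sigma=\Sigma_G+\Sigma_E .
\]
The weights are \emph{safe} if $\sum_{i\in G}(1-\omega_i)\le\sum_{i\in E}(1-\omega_i)$. In that case, the weight missing from the clean sample satisfies $\sum_i(1-\omega_i\mathbf 1_{i\in G})\le2\eps n$.

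A vector in $[0,1]^n$ with sum at most $2\eps n$ is a convex combination of indicators of sets of size at most $2\eps n$. We use this without comment to pass from sets to weights.

\subsection{Basic Robust Linear Regression Algorithm}

Let $\delta=C(\sqrt{d/n}+\eps\log(1/\eps))$. Under the hypotheses of either theorem, $\delta\le0.1$.

\begin{definition}
The clean sample is \emph{good} if $\|\frac1n\sum_ig_ig_i^T-I\|\le\delta/2$, and $\|\frac1n\sum_{i\in S}g_ig_i^T\|\le\delta/2$ whenever $|S|\le2\eps n$.
\end{definition}

The sample is good with probability at least $0.99$, by Fact~\ref{fact:tools}(a) and a union bound over $S$. For a good sample and safe weights,
\begin{equation}\label{eq:stable}
(1-\delta)\Sigma\preceq\Sigma_G\preceq(1+\delta)\Sigma .
\end{equation}

\begin{lemma}[Filter]\label{lem:filter}
Let $\omega$ be safe, and give each point of positive weight a score $s_i\ge0$. Suppose that the scores in $G$ sum to at most $an$, and that any $2\eps n$ or fewer of them sum to at most $\gamma n$. If $\frac1n\sum_i\omega_is_i>a+2\gamma$, then we can efficiently compute safe weights with smaller support.
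\end{lemma}

\begin{proof}
The hypotheses give $\sum_{E}\omega_is_i>2\gamma n$. Sort the points by decreasing score, and let $U$ be the shortest prefix of weight at least $\eps n$. Its weight is at most $2\eps n$. Since $E$ has weight at most $\eps n$, we have $\sum_U\omega_is_i>2\gamma n$, whereas $\sum_{U\cap G}\omega_is_i\le\gamma n$. For $i\in U$, multiply $\omega_i$ by $1-s_i/\max_js_j$. This removes more weight from $E$ than from $G$, and it sets some weight to zero.
\end{proof}

The next lemma reduces regression to cleaning the covariates. It is proved in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:lad}
Fix $t\ge0$ such that $r=C(\sqrt{d/n}+\eps\sqrt{\log(1/\eps)}+\sqrt{\eps t})\le1$. With probability at least $0.98$, the sample is good and the following holds. For all safe weights with $\Sigma_E\preceq t\Sigma$, every
\begin{equation}\label{eq:lad}
\widehat\beta\in\operatorname*{argmin}_{b\in\R^d}\sum_i\omega_i|y_i-\ip{b}{X_i}|
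\end{equation}
satisfies $\err(\widehat\beta)\le r$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Start with all weights equal to $1$. While $\|\widehat\Sigma\|>1+3\delta$, take a top unit eigenvector $v$ and filter with scores $\ip{X_i}{v}^2$. Since $\Sigma\preceq I$, Lemma~\ref{lem:filter} applies with $a=1+\delta$ and $\gamma=\delta$. After at most $n$ rounds, $\widehat\Sigma\preceq(1+3\delta)\kappa\Sigma$. By \eqref{eq:stable},
\[
\Sigma_E\preceq(\kappa-1+4\kappa\delta)\Sigma\preceq C(\kappa-1+\delta)\Sigma .
\]
Now apply Lemma~\ref{lem:lad}, noting that $\sqrt{\eps\delta}=O(\sqrt{d/n}+\eps\sqrt{\log(1/\eps)})$.
\end{proof}

\subsection{Main Algorithm: Removing the Dependence on $\kappa$}

We now assume the hypotheses of Theorem~\ref{thm:main}. They imply $d\ge2L/c$, so with probability at least $0.99$,
\begin{equation}\label{eq:norms}
\|g_i\|^2\le2d\quad\text{for all }i .
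\end{equation}

A \emph{pseudo-expectation} $\pE$ is a linear functional on polynomials of degree at most $4\ell$, with $\pE1=1$ and $\pE f^2\ge0$. It satisfies a constraint $h=0$ if $\pE[fh]=0$ whenever $\deg(fh)\le4\ell$. Linear objectives can be maximized over pseudo-expectations by semidefinite programming in time $n^{O(\ell)}$. As is customary, we ignore numerical precision.

We use the following consequence of the Markov--Luk\'acs theorem. Let $q$ be a quadratic form such that $q$ and $1-q$ are sums of squares of linear forms modulo the constraints. Then
\begin{equation}\label{eq:lukacs}
\pE\,h(q)\ge0\quad\text{for every polynomial $h$ of degree at most $\ell$ that is nonnegative on $[0,1]$.}
\end{equation}

The scores depend on which of two regimes we are in.

\paragraph{Few samples: $n<4d^2L/\ell$.}
Let $k=\eps n+2\ell$ and $\gamma_1=C(\eps+\sqrt{d/n}+(\eps^2\Lambda)^{1/4})$. The variables are a direction $v\in\R^d$ and indicators $w_1,\dots,w_n$.

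\begin{proposition}\label{prop:few}
Suppose $n<4d^2L/\ell$. With probability at least $0.98$, the following holds for every $M\succeq\Sigma$ and every $\pE$ satisfying $v^TMv=1$, $w_i^2=w_i$ and $\sum_iw_i=k$:
\[
\frac1n\sum_{i=1}^n\pE\big[w_i\ip{X_i^0}{v}^2\big]\le\gamma_1 .
\]
\end{proposition}

\paragraph{Many samples: $n\ge4d^2L/\ell$.}
The only variable is $v$. With $Z\sim\N(0,1)$, define
\begin{gather*}
\phi(x)=(1-x)^\ell-1+\ell x,\qquad \Phi(s)=\E\,\phi\Big(\frac{sZ^2}{2d}\Big),\\
p=\Big(\frac{\ell}{2d}\Big)^2,\qquad \zeta=C\Big(\sqrt{\frac{d^2L}{n\ell}}+\eps\log^2\frac1\eps\Big).
\end{gather*}
On $[0,1]$, the function $\phi$ is convex, and
\begin{equation}\label{eq:phi}
\tfrac18\min\{\ell x,(\ell x)^2\}\le\phi(x)\le\tbinom\ell2x^2,\qquad 0\le\Phi'(s)\le3p .
\end{equation}
The bounds on $\phi$ follow by integrating $\frac\ell4\min\{1,\ell x\}\le\phi'(x)\le\ell(\ell-1)x$. For the bounds on $\Phi'$, expand
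\[
\Phi(s)=\sum_{j\ge2}(-1)^j\binom\ell j(2j-1)!!\Big(\frac s{2d}\Big)^j .
\]
The terms of the differentiated sum alternate in sign and decrease in size, and the first is at most $3p$.

\begin{proposition}\label{prop:many}
Suppose $n\ge4d^2L/\ell$. With probability at least $0.98$, the following holds for every $M\succeq\Sigma$ and every $\pE$ satisfying $v^TMv=1$. The numbers $s_i^0=\pE\,\phi(\ip{X_i^0}{v}^2/2d)$ are nonnegative, and
\[
\Big|\frac1n\sum_{i=1}^ns_i^0-\pE\,\Phi(v^T\Sigma v)\Big|\le\zeta p,\qquad
\frac1n\sum_{i\in S}s_i^0\le\zeta p\quad\text{whenever }|S|\le2\eps n .
\]
\end{proposition}

The propositions are proved in Appendices~\ref{app:few} and~\ref{app:many}. Both are uniform in $M$, so the algorithm may compute $M$ from the corrupted data.

\paragraph{The algorithm.}
Start with all weights equal to $1$.
\begin{enumerate}
\item Let $M=\widehat\Sigma/(1-\delta)$. If a point of positive weight has $X_i^TM^{-1}X_i>2d$, set its weight to zero and repeat this step.
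\item Among pseudo-expectations satisfying the constraints of the relevant proposition, find one that maximizes $\frac1n\sum_i\omega_is_i$, where
\[
\begin{array}{llll}
\text{few samples:}&s_i=\pE[w_i\ip{X_i}{v}^2],&a=\gamma_1,&\gamma=\gamma_1;\\[1mm]
\text{many samples:}&s_i=\pE\,\phi(\ip{X_i}{v}^2/2d),&a=\Phi(1)+\zeta p,&\gamma=\zeta p .
\end{array}
\]
\item If the maximum exceeds $a+2\gamma$, apply the filter and return to Step 1.
\item Otherwise, output the estimator \eqref{eq:lad}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that the sample is good and that \eqref{eq:norms} and the relevant proposition hold.

\emph{The weights stay safe.} If they are safe, then $M\succeq\Sigma$ by \eqref{eq:stable}. Hence Step 1 deletes no clean point. With few samples, the scores are pseudo-expectations of squares, and Proposition~\ref{prop:few} gives the hypotheses of Lemma~\ref{lem:filter}.

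With many samples, Step 1 ensures $X_iX_i^T\preceq2dM$ for all remaining points, so their scores are nonnegative by \eqref{eq:lukacs}. Also, $\pE\,\Phi(v^T\Sigma v)\le\Phi(1)$ by \eqref{eq:lukacs} and \eqref{eq:phi}. Proposition~\ref{prop:many} then gives the hypotheses of Lemma~\ref{lem:filter}.

In both cases the algorithm stops after at most $n$ rounds with safe weights. We claim that it stops with
\begin{equation}\label{eq:goal}
\Sigma_E\preceq C\big(\delta+(\eps^2\Lambda)^{1/4}\big)\Sigma .
\end{equation}

\emph{Few samples.} Evaluation at a feasible point $(v,w)$ is a pseudo-expectation. Take $w$ to indicate a $k$-set containing $E$. The stopping condition gives
\[
\Sigma_E\preceq3\gamma_1M=\frac{3\gamma_1}{1-\delta}(\Sigma_G+\Sigma_E).
\]
Our hypotheses ensure $\gamma_1\le0.1$. Rearranging and using \eqref{eq:stable} gives $\Sigma_E\preceq6\gamma_1\Sigma$.

\emph{Many samples.} Fix a vector $v$ with $v^TMv=1$. Put $s=v^T\Sigma v\le1$ and $t=v^T\Sigma_Ev$. By \eqref{eq:stable},
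\begin{equation}\label{eq:st}
t=1-\delta-v^T\Sigma_Gv\ge1-s-2\delta .
\end{equation}
Consider the scores at $v$. Their weighted average is at most $\Phi(1)+3\zeta p$. By Proposition~\ref{prop:many}, the points of $G$ contribute at least $\Phi(s)-2\zeta p$. Since $\delta=O(\zeta)$, it follows from \eqref{eq:phi} and \eqref{eq:st} that the points of $E$ contribute at most
\[
3(1-s)p+5\zeta p\le C(t+\zeta)p .
\]
On the other hand, $E$ has weight at most $\eps n$, so by Jensen's inequality it contributes at least $\eps\,\phi(t/(2d\eps))$. The lower bound in \eqref{eq:phi} now gives
\[
\min\{t^2/\eps,\ td/\ell\}\le C(t+\zeta).
\]
Since $\ell/d\le c/L$, $\zeta\ge\eps$ and $\log(1/\eps)\le L$, we conclude that
\[
t\le C\big(\sqrt{\eps\zeta}+\zeta\ell/d\big)\le C\big(\delta+(\eps^2\Lambda)^{1/4}\big).
\]
The right side is at most $0.1$, so $s\ge1/2$ by \eqref{eq:st}. This proves \eqref{eq:goal}.

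Lemma~\ref{lem:lad} turns \eqref{eq:goal} into the stated error bound. The failure probabilities sum to less than $0.1$.
\end{proof}

By \eqref{eq:stable} and \eqref{eq:goal}, the final $\widehat\Sigma$ also estimates $\Sigma$ with relative spectral error $O(\delta+(\eps^2\Lambda)^{1/4})$.

\section{Low-Degree Lower Bounds}\label{sec:lower}

We consider the problem of distinguishing $n$ samples of a distribution $Q_0$ from $n$ samples of $Q_v$, where $v$ is a uniformly random unit vector. The \emph{degree-$\ell$ advantage} is
\[
\operatorname{Adv}_\ell=\sup_f\frac{\E_v\E_{Q_v^{\otimes n}}f-\E_{Q_0^{\otimes n}}f}{\big(\operatorname{Var}_{Q_0^{\otimes n}}f\big)^{1/2}} .
\]
Here $f$ ranges over polynomials of total degree at most $\ell$ in the covariates. We allow its coefficients to be arbitrary square-integrable functions of the responses.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le0.1$, $0<\tau<1$ and $0<\theta\le c$. Suppose that
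\begin{equation}\label{eq:lowercond}
\tau^4\le\frac{\theta\eps^2d^2}{n\ell}\qquad\text{and}\qquad\tau^2\le\frac{\eps^2d}{256\,\ell}.
\end{equation}
Then there are distributions $Q_0$ and $Q_v$ with $\operatorname{Adv}_\ell=O(\sqrt\theta)$ such that:
\begin{itemize}
\item $Q_0$ is a Huber $\eps$-contamination of the model with $\Sigma=I$, $\beta=0$ and $\sigma=1$.
\item $Q_v$ is a Huber $\eps$-contamination of a model with
\[
\Sigma=I-\tau(1-\eps/4)vv^T,\qquad
\frac{\|\Sigma^{1/2}\beta\|}{\sigma}=s:=\frac12\sqrt{\frac{\eps\tau}{1-\tau}},\qquad
\sigma^2=\frac1{1+s^2}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. An accurate estimator distinguishes these distributions, in one of two ways.

Suppose $s\le1$ and the error is at most $s/3$. Under $Q_0$ we have $\|\widehat\beta\|\le s/3$. Under $Q_v$ we have $\|\widehat\beta\|\ge\|\Sigma^{1/2}\widehat\beta\|\ge\frac23s\sigma>s/3$.

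Suppose instead that $s\ge20$ and the error is at most $s/10$. A fresh sample satisfies $|y-\ip{\widehat\beta}{X}|\le1/4$ with probability at least $0.8$ under $Q_v$. Under $Q_0$ this probability is at most $0.3$, whatever $\widehat\beta$ is. So a constant number of extra samples gives a test.

Call an error $\alpha$ \emph{hard} if every estimator achieving it with probability $0.9$ solves, in one of these ways, a testing problem with $\operatorname{Adv}_\ell=O(\sqrt\theta)$. Together with the statistical lower bound $\Omega(\sqrt{d/n}+\eps)$ of \cite{Gao20}, the following makes Theorem~\ref{thm:informal} precise.

\begin{corollary}
Let $\ell\le d\le n$, $\eps\le0.1$ and $\theta\le c$, and put $\Lambda_0=d^2/(n\ell)$. Assume the promise $\kappa^{-1}I\preceq\Sigma\preceq I$, where $\kappa>1$.
\begin{enumerate}
\item[(a)] If $\eps^2\Lambda_0\le1$, then the error $c\min\{\sqrt{\eps(\kappa-1)},\ \eps^{3/4}(\theta\Lambda_0)^{1/8}\}$ is either hard or at most $\sqrt{d/n}$.
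\item[(b)] If $\eps^2\Lambda_0\ge1/\theta$, then the error $c\min\{1,\sqrt{\eps(\kappa-1)}\}$ is hard.
\item[(c)] If $\eps^2\Lambda_0\ge1/\theta$ and $\kappa\ge4/\eps$, then every finite error is hard.
\end{enumerate}
\end{corollary}

\begin{proof}
The smallest eigenvalue of $\Sigma$ in Theorem~\ref{thm:lower} is at least $\max\{1-\tau,\eps/4\}$. So the promise holds if $\tau\le1-1/\kappa$ or $\kappa\ge4/\eps$.

For (a), take $\tau=\min\{1-1/\kappa,(\theta\eps^2\Lambda_0)^{1/4}\}$. Then $s=\Theta(\sqrt{\eps\tau})$, and the first condition in \eqref{eq:lowercond} holds. We may assume $\eps\tau\ge d/n$. Dividing the first condition by this inequality gives $(\tau/\eps)^3\le\theta d/\ell$, which implies the second.

For (b) and (c), we have $\ell\le\theta\eps^2d$, so \eqref{eq:lowercond} holds for every $\tau<1$. In (b), choose $\tau$ so that $s=\min\{1,\frac12\sqrt{\eps(\kappa-1)}\}$. In (c), take $\tau$ close enough to $1$ to make $s$ as large as required.
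\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:lad}}\label{app:tools}

\paragraph{Technical Facts.}
We use the following standard results. Throughout the appendices, $\xi_i$ denote independent uniform signs.

\begin{fact}\label{fact:tools}\leavevmode
\begin{enumerate}
\item[(a)] \cite{Ver12} With probability at least $1-2e^{-x^2/2}$, the singular values of an $m\times d$ standard Gaussian matrix lie between $\sqrt m-\sqrt d-x$ and $\sqrt m+\sqrt d+x$.
\item[(b)] \cite{LT91} For independent $Z_i$, we have $\E\sup_f|\sum_i(f(Z_i)-\E f(Z_i))|\le2\,\E\sup_f|\sum_i\xi_if(Z_i)|$. Applying $1$-Lipschitz maps that fix $0$ to the values $f(Z_i)$ increases the right side by a factor of at most $2$.
\item[(c)] \cite{Tro12} For a fixed symmetric $N\times N$ matrix $H$ and independent symmetric random matrices $Z_i$,
\[
\E\Tr\exp\Big(H+\sum_iZ_i\Big)\le\Tr\exp\Big(H+\sum_i\log\E e^{Z_i}\Big).
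\]
Consequently, if $\E e^{Z_i}\preceq I+V_i$, then $\E\lambda_{\max}(\sum_i(Z_i-V_i))\le\log N$.
\item[(d)] \cite{Tro16} For independent positive semidefinite $N\times N$ matrices $Z_i$,
\[
\E\Big\|\sum_iZ_i\Big\|\le C\Big(\Big\|\sum_i\E Z_i\Big\|+\log(2N)\,\E\max_i\|Z_i\|\Big).
\]
\item[(e)] \cite{Jan97} A nonnegative polynomial $q$ of degree at most $4$ in Gaussian variables satisfies $\Pr[q>x\,\E q]\le Ce^{-c\sqrt x}$.
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:lad}]
Write $\Delta=\Sigma^{1/2}(b-\beta)/\sigma$. Let $F(\Delta)$ be the objective in \eqref{eq:lad} at $b$, minus its value at $\beta$, divided by $n\sigma$. The function $F$ is convex and $F(0)=0$. It therefore suffices to show that $F(\Delta)>0$ whenever $\|\Delta\|=r$.

The corresponding function for the full clean sample is
\[
F_0(\Delta)=\frac1n\sum_i\big(|\eta_i-\ip{\Delta}{g_i}|-|\eta_i|\big).
\]
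On the sphere of radius $r\le1$, its mean is $\sqrt{2/\pi}(\sqrt{1+r^2}-1)\ge r^2/4$. By Fact~\ref{fact:tools}(b) and Markov's inequality, with probability at least $0.99$ it is within $O(r\sqrt{d/n})$ of its mean on the whole sphere.

The absolute value is $1$-Lipschitz. By Cauchy--Schwarz, the weight missing from a good sample changes $F_0$ by at most $r\sqrt{\eps\delta}$, and the corrupted points change it by at most $r\sqrt{\eps t}$. Hence
\[
F(\Delta)\ge r^2/4-r\cdot O\big(\sqrt{d/n}+\sqrt{\eps\delta}+\sqrt{\eps t}\big)>0
\]
when the constant in $r$ is large enough.
\end{proof}

\section{Proof of Proposition~\ref{prop:few}}\label{app:few}

Let $A_i=g_ig_i^T-I$.

\subsection{The Operator $K$}

Let $\mathcal W$ have an orthonormal basis $\{e_S:S\subseteq[n]\}$. Define $b_ie_S=e_{S\setminus\{i\}}$ if $i\in S$, and $b_ie_S=0$ otherwise. Operators with different indices commute, and $b_i^*b_i+b_ib_i^*=I$.

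Let $\mathcal V=\R[x_1,\dots,x_d]$, with the inner product that makes the monomials $x^\alpha/\sqrt{\alpha!}$ orthonormal. Let $a_q=\partial/\partial x_q$. Its adjoint is multiplication by $x_q$, and $a_qa_r^*=a_r^*a_q+\mathbf 1_{q=r}I$. For a $d\times d$ matrix $A$, put $\Gamma(A)=\sum_{q,r}A_{qr}a_q^*a_r$.

Let $\cH\subset\mathcal W\otimes\mathcal V$ be spanned by the vectors $e_S\otimes x^\alpha$ with $|S|\le\ell$ and $|\alpha|\le\ell$. Then $\log\dim\cH=O(\ell L)$. On $\cH$,
\begin{equation}\label{eq:number}
\sum_ib_i^*b_i\preceq\ell I,\qquad\sum_ib_ib_i^*\preceq nI,\qquad
\sum_qa_q^*a_q\preceq\ell I,\qquad\sum_qa_qa_q^*\preceq2dI,
\end{equation}
and $0\preceq\Gamma(A)\preceq\ell\|A\|I$ for $A\succeq0$.

For $U\subseteq[n]$, define the symmetric operator
\[
K_U=\sum_{i,j\in U,\ i\ne j}b_i^*b_j\,\Gamma(A_jA_i)
\]
on $\cH$, and let $K=K_{[n]}$. The operator $K_U$ ignores $S\setminus U$, and on sets $S\subseteq U$ it is a compression of $K$. Hence $\|K_U\|\le\|K\|$.

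\begin{lemma}\label{lem:K}
$\E\|K\|\le C\ell^2\big(L^2n+L^{3/2}d\sqrt{n/\ell}\big)$.
\end{lemma}

\begin{proof}
\emph{Step 1: decoupling.} For $U\subseteq[n]$ and $j\notin U$, set
\[
T_r=\sum_{i\in U}\sum_{r'}(A_i)_{rr'}\,b_i^*a_{r'},\qquad
Y_j=\sum_{i\in U}b_i^*b_j\Gamma(A_jA_i)=\sum_{q,r}(A_j)_{qr}\,a_q^*T_rb_j .
\]
For uniformly random $U$, we have $K=4\,\E_U\sum_{j\notin U}Y_j$. It thus suffices to bound $\E\|\sum_jY_j\|$ for fixed $U$. Conditionally on $(g_i)_{i\in U}$, the $Y_j$ are independent and centered.

\emph{Step 2: the two variances.} The commutation relations give
\begin{align*}
\sum_rT_r^*T_r&=K_U+\sum_{i\in U}b_ib_i^*\,\Gamma(A_i^2),\\
\sum_rT_rT_r^*&=K_U+\sum_{i\in U}b_i^*b_i\,\Gamma(A_i^2)+\sum_{i,i'\in U}\Tr(A_iA_{i'})\,b_i^*b_{i'} .
\end{align*}
Let $\alpha_1$ and $\alpha_2$ be the norms of these two operators on $\cH$. Let $H$ be the Gram matrix with entries $\Tr(A_iA_{i'})$. Then
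\[
\alpha_1\le\|K\|+\ell\Big\|\sum_iA_i^2\Big\|,\qquad
\alpha_2\le\|K\|+\ell\max_{|S|\le\ell}\Big\|\sum_{i\in S}A_i^2\Big\|+\ell\|H\| .
\]
We have $A_i^2\preceq\|g_i\|^2g_ig_i^T+I$, $\E\max_i\|g_i\|^4\le Cd^2$ and $\ell L\le d\le n$. Fact~\ref{fact:tools}(a), a union bound over $S$ and Cauchy--Schwarz therefore give
\[
\E\Big\|\sum_iA_i^2\Big\|\le Cnd,\qquad\E\max_{|S|\le\ell}\Big\|\sum_{i\in S}A_i^2\Big\|\le Cd^2 .
\]
Viewed as a vector, $A_i$ has covariance at most $2I$. Thus Fact~\ref{fact:tools}(d) gives $\E\|H\|\le C(n+Ld^2)$. Setting $W^2=d\alpha_1+n\alpha_2$, we obtain
\begin{equation}\label{eq:W}
\E W^2\le2n\,\E\|K\|+C\ell n(n+Ld^2).
\end{equation}

From now on, replace $a_q$, $b_j$ and $T_r$ by their compressions to $\cH$. This preserves \eqref{eq:number} and the bounds $\alpha_1,\alpha_2$. It does not change $Y_j$, because applying $b_j$, $T_r$ and $a_q^*$ in that order never leaves $\cH$.

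Condition on $(g_i)_{i\in U}$. For a unit vector $\psi$, the covariance bound on $A_j$ and \eqref{eq:number} give
\begin{align*}
\sum_j\E\|Y_j\psi\|^2&\le2\sum_{j,q,r}\|a_q^*T_rb_j\psi\|^2\le4d\alpha_1\ell,\\
\sum_j\E\|Y_j^*\psi\|^2&\le2\sum_{j,q,r}\|b_j^*T_r^*a_q\psi\|^2\le2n\alpha_2\ell .
\end{align*}
Hence the symmetric dilations $\bar Y_j=\left(\begin{smallmatrix}0&Y_j\\Y_j^*&0\end{smallmatrix}\right)$ satisfy $\|\sum_j\E\bar Y_j^2\|\le4\ell W^2$.

\emph{Step 3: higher moments.} Let $B_1,\dots,B_d$ be operators with $\sum_qB_qB_q^*\preceq\nu^2I$ and $\sum_qB_q^*B_q\preceq\nu^2I$. Let $f$ be a vector-valued polynomial of degree at most $m$ in a standard Gaussian vector $z$. Then
\begin{equation}\label{eq:mult}
\Big\|\sum_qz_qB_qf\Big\|_{L^2}\le2\nu\sqrt{m+1}\,\|f\|_{L^2}.
\end{equation}
Indeed, multiplication by $z_q$ equals $\partial_q+\partial_q^*$ in Gaussian $L^2$, and
\[
\Big\|\sum_qB_q\partial_qf\Big\|_{L^2}^2\le\nu^2\sum_q\|\partial_qf\|_{L^2}^2\le\nu^2m\|f\|_{L^2}^2 .
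\]
The other part, $\sum_qB_q\partial_q^*$, is the adjoint of $\sum_qB_q^*\partial_q$ acting on polynomials of degree at most $m+1$. The same bound applies to it with $m+1$ in place of $m$.

Put $R=\sqrt2\,W$, so that $R^2\ge2d\max\{\alpha_1,\alpha_2\}$. With $z=g_j$,
\[
Y_j=\Big(\sum_qz_qa_q^*\Big)\Big(\sum_rz_rT_r\Big)b_j-\sum_qa_q^*T_qb_j .
\]
The last term has norm at most $R$. Applying \eqref{eq:mult} twice, to both $Y_j$ and $Y_j^*$, gives $\|\bar Y_jf\|_{L^2}\le5(m+2)R\|f\|_{L^2}$. Since $\bar Y_j^h\psi$ has degree at most $2h$, induction yields
\[
\|\bar Y_j^h\psi\|_{L^2}\le h!\,(10R)^{h-1}\|\bar Y_j\psi\|_{L^2}.
\]
Therefore $\E\bar Y_j^{2h}\preceq\frac12(2h)!\,(10R)^{2h-2}\,\E\bar Y_j^2$ for all $h\ge1$. Summing the exponential series with $\lambda=1/(20R)$ gives
\[
\E e^{\lambda\xi_j\bar Y_j}\preceq I+\lambda^2\E\bar Y_j^2 .
\]

\emph{Step 4: solving for $\E\|K\|$.} Symmetrization and Fact~\ref{fact:tools}(c) bound the conditional expectation of $\|\sum_jY_j\|$ by
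\[
2\big(\lambda^{-1}\log(2\dim\cH)+4\lambda\ell W^2\big)\le C\ell LW .
\]
Remove the conditioning, and use Jensen's inequality and \eqref{eq:W}:
\[
\E\|K\|\le C\ell L\sqrt{n\,\E\|K\|+\ell n^2+\ell Lnd^2}.
\]
Since $\E\|K\|$ is finite, solving this inequality proves the lemma.
\end{proof}

\subsection{From the Operator to the Certificate}

Let $\mu=\|K\|/\ell^2$. The hypothesis $n<4d^2L/\ell$ gives $n\le2d\sqrt{nL/\ell}$. By Lemma~\ref{lem:K} and Markov's inequality, $\mu\le Cn\sqrt\Lambda$ with probability at least $0.99$. Assume this bound and \eqref{eq:norms}.

Given $M\succeq\Sigma$, make the linear substitution
\begin{equation}\label{eq:dilate}
u=\Sigma^{1/2}v,\qquad u'=(M-\Sigma)^{1/2}v .
\end{equation}
Then $\ip{X_i^0}{v}=\ip{g_i}{u}$, and the constraint on $v$ becomes $\|u\|^2+\|u'\|^2=1$. Introduce a second copy of $\mathcal V$, in variables $x'$, on which $K$ acts as the identity. Define
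\[
\Psi=\sum_{|S|=\ell}\Big(\prod_{i\in S}w_i\Big)e_S\otimes\frac{(\ip ux+\ip{u'}{x'})^\ell}{\sqrt{\ell!}} .
\]
Its coordinates are polynomials of degree $2\ell$ in $(v,w)$. Modulo the constraints, for $i\ne j$,
\[
\|\Psi\|^2=\binom k\ell,\qquad
\ip{\Psi}{b_i^*b_j\Gamma(A)\Psi}=\ell\binom{k-2}{\ell-1}w_iw_j\,u^TAu .
\]
The polynomial $\|K\|\|\Psi\|^2-\ip{\Psi}{K\Psi}$ is a sum of squares of degree $4\ell$. Since $k\ge2\ell$, it follows that
\[
\pE\sum_{i\ne j}w_iw_j\,u^TA_jA_iu\le\frac{k(k-1)}{\ell^2(k-\ell)}\|K\|\le2k\mu .
\]

Let $F=\pE\sum_iw_i\ip{g_i}{u}^2$. By \eqref{eq:norms}, the diagonal terms satisfy $\pE\sum_iw_iu^TA_i^2u\le2dF+k$. We also have $\pE\|u\|^2\le1$. Cauchy--Schwarz for pseudo-expectations now gives
\[
F-k\le\pE\Big\langle u,\sum_iw_iA_iu\Big\rangle
\le\Big(\pE\Big\|\sum_iw_iA_iu\Big\|^2\Big)^{1/2}\le\sqrt{2dF+k+2k\mu}.
\]
Thus $F\le C(k+d+\sqrt{k\mu})$. Finally, $\ell\sqrt\Lambda=L^{5/2}d\sqrt{\ell/n}\le d$, because $\ell\le d/L$ and $n\ge dL^4$. Therefore
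\[
\frac{k\mu}{n^2}\le C\Big(\eps\sqrt\Lambda+\frac dn\Big),
\]
and so $F/n\le\gamma_1$. \qed

\section{Proof of Proposition~\ref{prop:many}}\label{app:many}

The substitution \eqref{eq:dilate} turns each $\pE$ into a pseudo-expectation in $\bar u=(u,u')\in\R^{2d}$ satisfying $\|\bar u\|^2=1$. Let $\mathcal F$ consist of the functions
\[
f(g)=\mathbf 1\{\|g\|^2\le2d\}\;\pE\,\phi\big(\ip gu^2/2d\big),
\]
as $\pE$ ranges over all such pseudo-expectations. This class contains $0$ and does not depend on $M$. Its members are nonnegative by \eqref{eq:lukacs}. On the event \eqref{eq:norms}, we have $s_i^0=f(g_i)$.

\paragraph{Rademacher complexity.}
Pad $g$ with zeros to a vector in $\R^{2d}$, and put $Q=gg^T/2d$. Let $Q^{(h)}$ denote $Q$ acting on the $h$-th factor of $(\R^{2d})^{\otimes\ell}$. Define
\begin{align*}
P(g)&=\mathbf 1\{\|g\|^2\le2d\}\Big((I-Q)^{\otimes\ell}-I+\sum_hQ^{(h)}\Big),\\
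P'(g)&=(I+2Q)^{\otimes\ell}-I-2\sum_hQ^{(h)} .
\end{align*}
Then $f(g)=\Tr(\rho P(g))$, where $\rho=\pE(\bar u\bar u^T)^{\otimes\ell}$ is positive semidefinite with trace $1$.

The matrices $P$ and $P'$ have a common eigenbasis. Put $x=\|g\|^2/2d$, and consider a basis tensor with exactly $m$ factors parallel to $g$. The eigenvalue of $P'$ is $(1+2x)^m-1-2xm\ge0$. If $x\le1$, let $J\sim\operatorname{Bin}(m,x)$. The eigenvalues of $P$ and $P'$ are then $\E(J-1)_+$ and $\E[3^J-1-2J]$, respectively.

For integers $J\ge0$, we have $e^{(J-1)_+}-1\le3^J-1-2J$. Jensen's inequality gives $e^P-I\preceq P'$, and this also holds when $x>1$ because $P=0$. Hence, for $0<\lambda\le1$,
\[
\cosh(\lambda P)\preceq I+\lambda^2(e^P-I)\preceq I+\lambda^2P' .
\]
Moreover, every admissible $\rho$ satisfies
\[
\Tr(\rho\,\E P')=\sum_{j\ge2}\binom\ell j\frac{(2j-1)!!}{d^j}\,\pE\|u\|^{2j}
\le\sum_{j\ge2}\Big(\frac{2\ell}d\Big)^j\le32p .
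\]
Apply Fact~\ref{fact:tools}(c) with $Z_i=\lambda\xi_iP(g_i)$ and $V_i=\lambda^2\E P'$. This gives
\[
\E\sup_{f\in\mathcal F}\frac1n\sum_i\xi_if(g_i)\le\frac{\ell\log(2d)}{\lambda n}+32\lambda p .
\]
Choose $\lambda=\sqrt{\ell L/(np)}=2\sqrt{d^2L/(n\ell)}$, which is at most $1$ by hypothesis. The bound becomes $C\lambda p$. Since $0\in\mathcal F$, inserting absolute values costs a factor of at most $2$.

Let $T=C\log^2(1/\eps)$. By Fact~\ref{fact:tools}(b) and Markov's inequality, the following holds with probability at least $0.99$. For all $f\in\mathcal F$, the empirical means of $f$ and of $(f-Tp)_+$ are within $C\lambda p$ of their expectations.

\paragraph{The mean.}
Without the indicator, the expectation of $f$ would be $\pE\,\Phi(\|u\|^2)$. Expanding $\phi$ shows that $|\pE\,\phi(\ip gu^2/2d)|\le(1+\|g\|^2/2d)^\ell$. By a Chernoff bound, the indicator therefore changes the expectation by at most
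\[
\E\big[\mathbf 1\{\|g\|^2>2d\}\,e^{\ell\|g\|^2/2d}\big]\le e^{-d/10}\le\lambda p .
\]
Here we used that $\ell/d$ and $L/d$ are at most a small constant. This proves the first inequality of the proposition.

\paragraph{Small subsets.}
By \eqref{eq:lukacs} and \eqref{eq:phi},
\[
f(g)\le\binom\ell2\frac{\pE\ip gu^4}{(2d)^2}.
\]
The right side is a nonnegative quartic in $g$ with mean at most $3p/2$. Fact~\ref{fact:tools}(e) gives $\E(f-Tp)_+\le\eps p$. For $|S|\le2\eps n$, it follows that
\[
\frac1n\sum_{i\in S}f(g_i)\le2\eps Tp+\frac1n\sum_{i=1}^n(f(g_i)-Tp)_+\le(2\eps T+\eps+C\lambda)p\le\zeta p .
\]
This proves the second inequality. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Moment Matching}

Put $B=2/\sqrt\eps$.

\begin{lemma}\label{lem:quad}
For each $x\in\R$, there is a distribution $\nu_x$ on at most three points that matches the first three moments of $\N(0,1)$. Its mass $w_x$ at $x$ satisfies
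\[
1/w_x-1\le2(B^{-2}+x^2).
\]
Its support lies in $[-B,B]$ if $|x|\le1$, and equals $\{0,\pm x\}$ otherwise.
\end{lemma}

\begin{proof}
If $|x|>1$, put mass $1/(2x^2)$ at each of $\pm x$ and the rest at $0$.

Otherwise, assume by symmetry that $0\le x\le1$. Use the nodes $x$, $B$ and $b=-(x+B)/(1+xB)\in[-B,0)$. Give each node $z$ the weight
\[
\frac{1+z'z''}{(z-z')(z-z'')},
\]
where $z'$ and $z''$ are the other two nodes. This is the Gaussian mean of its Lagrange polynomial, so the rule is exact in degree $2$. It is also exact in degree $3$, because for $Z\sim\N(0,1)$,
\[
\E(Z-x)(Z-B)(Z-b)=-(x+B)-b(1+xB)=0 .
\]
The weights are nonnegative, since $1+xB>0$, $1+xb=\frac{1-x^2}{1+xB}\ge0$ and $1+Bb=\frac{1-B^2}{1+xB}<0$. Finally, using $B\ge2$,
\[
\frac1{w_x}-1=\frac{(B-x)(B+2x+Bx^2)}{B^2-1}-1\le\frac{1+Bx+B^2x^2}{B^2-1}\le2(B^{-2}+x^2).\qedhere
\]
\end{proof}

\subsection{The Hard Distributions}

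Let $p_0$ be the standard Gaussian density, and write $w(y)=w_{y/B}$. By Lemma~\ref{lem:quad},
\begin{equation}\label{eq:w}
1-w(y)\le1/w(y)-1\le\eps(1+y^2)/2 .
\end{equation}
Thus $N=\int p_0/w$ lies in $[1,1+\eps]$. Let $\pi$ be the distribution with density $p_0/(Nw)$.

Under $Q_0$, the response $y\sim\pi$ and the covariate $X\sim\N(0,I)$ are independent. The density of $\pi$ is at least $(1-\eps)p_0$, so $Q_0$ has the required form.

Under $Q_v$, draw $y\sim\pi$, then draw $z\sim\nu_{y/B}$, and set
\[
\ip vX=\sqrt\tau\,z+\sqrt{1-\tau}\,Z .
\]
Here $Z$ and the component of $X$ orthogonal to $v$ are independent standard Gaussians.

The event $z=y/B$ has probability $1/N\ge1-\eps$. Conditioned on it, $y\sim\N(0,1)$ and $\ip vX=\frac12\sqrt{\eps\tau}\,y+\sqrt{1-\tau}\,Z$. The pair $(X,y)$ is then centered and jointly Gaussian, so it follows a clean linear model. The variance of $\ip vX$ is $1-\tau+\eps\tau/4$, and its squared correlation with $y$ is $s^2/(1+s^2)$. These are the parameters stated in the theorem.

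\subsection{Bounding the Advantage}

Let $h_j$ be the orthonormal Hermite polynomials. Under $Q_v$, we have $\E[h_j(\ip vX)\mid y]=\tau^{j/2}\,\E_{\nu_{y/B}}h_j$. Put
\[
c_j=\tau^j\,\E_{y\sim\pi}\big(\E_{\nu_{y/B}}h_j\big)^2 .
\]
Moment matching gives $c_1=c_2=c_3=0$.

Mehler's formula states that $\sum_jh_j(z)^2r^j=(1-r^2)^{-1/2}e^{rz^2/(1+r)}$. It implies $h_j(z)^2\le2r^{-j}e^{rz^2}$ for $0<r\le1/2$. Use this with $r=1/2$ at the nodes $0$ and $\pm y/B$. Use it with $r=B^{-2}$ at the other nodes, which lie in $[-B,B]$ and have total mass at most $1-w(y)$. With \eqref{eq:w}, this gives
\[
\big(\E_{\nu_{y/B}}h_j\big)^2\le C\,2^je^{\eps y^2/8}+C\eps^2(1+y^2)^2B^{2j}.
\]
The density of $\pi$ is at most $2(1+y^2)p_0(y)$, and $2^j\le\eps^2B^{2j}$ for $j\ge4$. Hence $c_j\le C\eps^2(4\tau/\eps)^j$ for $j\ge4$, and
\begin{equation}\label{eq:Theta}
\Theta(r):=\sum_{j\ge4}c_jr^j\le\frac{C\tau^4r^4}{\eps^2}\qquad\text{for }0\le r\le\frac{\eps}{8\tau}.
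\end{equation}

The responses have the same law under both hypotheses. Condition on them and expand in the Hermite basis of the covariates, as in \cite{KWB19,MW21}. For standard Gaussian $X$, we have $\E[h_j(\ip vX)h_{j'}(\ip{v'}X)]=\mathbf 1_{j=j'}\ip v{v'}^j$. Averaging over the independent responses therefore gives
\[
\operatorname{Adv}_\ell^2=\sum_{m=1}^\ell\E\ip v{v'}^m\cdot[r^m]\,(1+\Theta(r))^n ,
\]
where $v,v'$ are independent uniform unit vectors and $[r^m]$ extracts a coefficient.

We have $0\le\E\ip v{v'}^m\le(m/d)^{m/2}$. Let $r_m=2\sqrt{m/d}$. Since all coefficients are nonnegative,
\[
[r^m]\,(1+\Theta(r))^n\le r_m^{-m}\big(e^{n\Theta(r_m)}-1\big).
\]
For $m\le\ell$, the second condition in \eqref{eq:lowercond} places $r_m$ in the range of \eqref{eq:Theta}. The first condition then gives
\[
n\Theta(r_m)\le\frac{Cn\tau^4m^2}{\eps^2d^2}\le C\theta m .
\]
For $\theta\le c$, we conclude that
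\[
\operatorname{Adv}_\ell^2\le\sum_{m\ge1}2^{-m}\big(e^{C\theta m}-1\big)=O(\theta).
\]
This completes the proof. \qed

\end{document}
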